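\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{tikz}

\def\dimo{\noindent\mbox{\sc proof: }}
\def\eproof{\hspace*{\fill}$\Box$\par\vspace{10pt}}
\newtheorem{defin}{Definition}[section]
\newtheorem{theo}[defin]{Theorem}
\newtheorem{corol}[defin]{Corollary}
\newtheorem{prop}[defin]{Proposition}
\DeclareMathOperator{\sgn}{sgn}

\title{\sc Geometry of anonymous strategy-proof choices on several binary issues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite society of at least two voters decides finitely many binary issues. Preferences over outcomes are separable weak orders, so a voter may be indifferent about any issue. On every such domain containing the lexicographic orders, we represent all the anonymous, strategy-proof, onto social choice functions. No tops-only or independence condition is assumed. An issue that concerns at least two voters is decided by comparing its net support with a margin, which is a lattice height function of the declarations of the indifferent voters. On the issues that concern nobody else, a voter chooses from a comprehensive menu. Margins and menus are unique.

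We remove the onto assumption on the full separable domain and, under arbitrary feasibility constraints, on the full additive domain. For one issue we recover the $\{a,b\}$-lists of Basile, Rao and Bhaskara Rao. For finite domains allowing indifference about some issue, we also find the logarithm of the number of onto functions, asymptotically in the number of voters.
\end{abstract}

\bigskip
AMS Subject Classification: 91B14

\section{Introduction}

Let $V$ be a society of $n\ge 2$ voters that must accept or reject each project in a finite, nonempty set $E$. We call the projects {\it issues}. If $+1$ stands for acceptance and $-1$ for rejection, an outcome is a vertex of the cube $X=\{-1,+1\}^E$. Each voter declares a weak order on $X$, and a {\it social choice function} (scf) turns the declarations into an outcome. Preferences are {\it separable}: a voter supports an issue, opposes it, or is indifferent about it, whatever is decided on the others. In the first two cases we say that the issue {\it concerns} her.

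For a single issue, Basile, Rao and Bhaskara Rao \cite[Theorem 1.1]{BRR} described the anonymous and strategy-proof scfs geometrically. These are functions of the numbers $k$ and $m$ of supporters and opponents, obtained by filling the grid $G=\{(k,m)\in\mathbb N_0^2:k+m\le n\}$ with alternating groups of horizontal and vertical segments. The sizes of the groups form an {\it $\{a,b\}$-list}.

\bigskip
This paper extends that representation to any finite number of issues.

\bigskip
Applying a list to each issue gives an anonymous, strategy-proof scf, but there are many others. The threshold for an issue may depend on what the voters indifferent about it say about the other issues. Moreover, a voter who alone supports two projects may be made to choose between them. We show that nothing else can happen.

The first phenomenon is described by a {\it margin function}. It assigns an integer $h_e(S)$ to each multiset $S$ of at most $n-2$ declarations indifferent about $e$. This integer has the parity of $n+1-|S|$, is at most $n+1-|S|$ in absolute value, and changes by exactly one when a declaration is added to $S$. The second phenomenon is described by {\it menus}, which are comprehensive subsets of a cube (Definition \ref{menu}).

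\begin{theo}\label{main}
Let $n\ge2$, and let the domain be a set of separable weak orders on $X$ containing the lexicographic orders. A scf is anonymous, strategy-proof and onto if and only if it can be constructed as follows.
\begin{enumerate}
\item For every issue $e$, fix a margin function $h_e$ with $|h_e(\emptyset)|\le n-1$. When $e$ concerns at least two voters, $k$ in favor and $m$ against, accept it if and only if
$$k-m>h_e(S),$$
where $S$ is the multiset of declarations indifferent about $e$.
\item For every multiset $Q$ of $n-1$ declarations, fix a menu $M(Q)$ of decisions on the issues that concern no member of $Q$, compatible with the margins. A voter facing $Q$ must obtain one of her best elements of $M(Q)$, given the decisions on the remaining issues.
\item At every profile, at least one outcome meets all these requirements. Select one in any anonymous way.
\end{enumerate}
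The scf determines the margin functions and the menus uniquely.
\end{theo}

The theorem remains true when several declarations express the same order, and we prove it in that form. The figures below illustrate its ingredients.
$$
\begin{tikzpicture}[scale=0.9]
\draw[help lines] (0,0)--(4,0) (0,1)--(3,1) (0,2)--(2,2) (0,3)--(1,3)
 (0,0)--(0,4) (1,0)--(1,3) (2,0)--(2,2) (3,0)--(3,1);
\foreach \i/\j/\h in {0/0/1,1/0/2,2/0/1,3/0/2,4/0/3,0/1/0,1/1/1,2/1/0,3/1/1,0/2/-1,1/2/0,2/2/1,0/3/0,1/3/-1,0/4/-1}
 \node[fill=white,inner sep=2pt] at (\i,\j) {\footnotesize$\h$};
\node at (2,-1.1) {\scriptsize Figure 1};
\draw[dashed] (11,0)--(11,3)--(8,3);
\draw[ultra thick] (8,3)--(8,0)--(11,0);
\fill (8,0) circle (0.12); \fill (11,0) circle (0.12); \fill (8,3) circle (0.12);
\draw[fill=white] (11,3) circle (0.12);
\node[left] at (7.9,0) {\footnotesize$(-,-)$};
\node[right] at (11.1,0) {\footnotesize$(+,-)$};
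\node[left] at (7.9,3) {\footnotesize$(-,+)$};
\node[right] at (11.1,3) {\footnotesize$(+,+)$};
\node at (9.5,-1.1) {\scriptsize Figure 2};
\end{tikzpicture}
$$
Figure 1 shows a margin function for $n=6$ when two declarations are indifferent about the issue. The coordinates count the voters making each of them. With just one such declaration the triangle reduces to a walk, and the runs of the walk give an $\{a,b\}$-list (Section \ref{quattro}). Figure 2 shows a menu allowing at most one of two projects.

On the two standard domains, the onto assumption can be removed. Fix $z\in X$ and pairwise disjoint nonempty subsets $B_1,\dots,B_r$ of $E$, where $r\ge0$. The {\it box} with these {\it blocks} consists of the $2^r$ points obtained from $z$ by reversing all the signs in some of the blocks. We identify it with $\{-1,+1\}^r$. If all blocks are singletons, the box is a {\it face} of $X$.

\begin{theo}\label{ranges}
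Let $n\ge2$.
\begin{enumerate}
\item Let $A\subseteq X$ be any nonempty set of feasible outcomes, and let the domain consist of all additive weak orders on $A$. The range of an anonymous, strategy-proof scf is a box contained in $A$.
\item Let the domain consist of all separable weak orders on $X$. The range of an anonymous, strategy-proof scf is a face of $X$ or has two points.
\end{enumerate}
In both cases, the anonymous, strategy-proof scfs having a given range of this kind, with at least two points, are exactly those of Theorem \ref{main} with the blocks as issues.
\end{theo}

Part 1 covers budget constraints and committees of fixed size. It also covers the unrestricted domain of weak orders on any finite set: take for $A$ the points with exactly one positive coordinate.

\bigskip
{\bf Comparison with previous literature.} For one issue with indifference, representations by quotas appear in \cite{FZ}, \cite{LP} and \cite{BRRq}, besides the geometric one in \cite{BRR}. The later paper \cite{BBR} represents two-valued scfs on larger sets of alternatives, anonymous ones included, by antichains. It already shows that the declarations of indifferent voters can affect the outcome. For a single issue our margins express that result in other coordinates. What is new here is the analysis of several issues decided together.

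For several issues and strict preferences, Barber\`a, Sonnenschein and Zhou \cite{BSZ} characterized voting by committees. Le Breton and Sen \cite{LS} proved a general decomposition theorem, which is extended in \cite{CZ}. Barber\`a, Mass\'o and Neme \cite{BMN} treated feasibility constraints. The restrictions on the range in Theorem \ref{ranges} are the anonymous case of theirs, for which we give a short proof; the description of the functions under indifference is new.

With indifference, strategy-proof scfs need not decompose. They need not be tops-only even in one dimension \cite{DPP}. Le Breton and Sen \cite{LSw} deal with weak orders by strengthening strategy-proofness. The closest result known to us is due to Ju \cite{Ju} (see also \cite{Ju2}). He does not require anonymity, but makes two other assumptions. First, the scf uses only each voter's division of the issues into good, bad and indifferent ones. Second, it is {\it null-independent}: the decision on an issue ignores the preferences of voters indifferent about it. We make neither assumption. With two issues, the anonymous onto functions satisfying them number $(2^{n+1}-2)^2$, while Theorem \ref{main} describes $\exp(\Theta(n^3))$ functions.

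\bigskip
Section \ref{due} fixes the notation and describes the outcomes that remain attainable once some declarations are known. Section \ref{tre} introduces margins and menus and gives the precise form of Theorem \ref{main}. Section \ref{quattro} relates them to $\{a,b\}$-lists and counts the functions. The longer proofs are collected in the last section.

\section{Basic notions, notation}\label{due}

We begin with an arbitrary finite set $A$ of alternatives. A {\it domain} is a set $T$ of declarations, each $t\in T$ carrying a weak order $\succsim_t$ on $A$. Different declarations may carry the same order.

\begin{defin}
A scf $\phi:T^V\to A$ is {\bf anonymous} if it is invariant under permutations of the voters. It is {\bf strategy-proof} if $\phi(P)\succsim_{P_v}\phi(t,P_{-v})$ for all $P\in T^V$, $v\in V$ and $t\in T$.
\end{defin}

For an anonymous scf we regard a profile as a multiset of $n$ declarations. We write $S+U$ for the union of multisets, and $S+t$, $S-t$ for the addition and removal of one member. For $|S|\le n-1$, put
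$$R(S)=\{\phi(S+U): |U|=n-|S|\}.$$
These are option sets in the sense of \cite{BP}. The range of $\phi$ is $R(\emptyset)$, and $R(S+t)\subseteq R(S)$. Strategy-proofness says that $\phi(Q+t)$ is a best element of $R(Q)$ for $t$ whenever $|Q|=n-1$.

We say that $t$ {\it favors} a set $F$ if it strictly prefers every point of $R(\emptyset)\cap F$ to every point of $R(\emptyset)\setminus F$. The next proposition is standard.

\begin{prop}\label{favor}
Let $\phi$ be anonymous and strategy-proof.
\begin{itemize}
\item[(a)] If $\phi(P)\in F$ and a member of $P$ is replaced by a declaration favoring $F$, the outcome stays in $F$.
\item[(b)] If $F$ meets $R(S)$ and all members of $U$ favor $F$, then $\phi(S+U)\in F$.
\item[(c)] If all members of $U$ equal $t$, then $\phi(S+U)$ is a best element of $R(S)$ for $t$.
\end{itemize}
\end{prop}
\dimo
If (a) failed, the new declaration would gain by reporting the old one. For (b), start from a profile $S+U'$ with outcome in $F$, and replace the members of $U'$ one at a time. For (c), apply (b) to the set of alternatives that $t$ finds at least as good as its best elements of $R(S)$.
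\eproof

We use the Gibbard--Satterthwaite theorem \cite{G,S} in this form: a strategy-proof scf defined on all profiles of strict orders of three alternatives, and onto them, is dictatorial.

\begin{prop}\label{triangle}
Let $\phi$ be anonymous and strategy-proof, let $|S|\le n-2$, and suppose $F\cap R(S)$ has exactly three points. Then some strict order of these points is induced by no declaration favoring $F$.
\end{prop}
\dimo
Otherwise, choose such a declaration for each of the six orders, and restrict the $n-|S|$ remaining voters to these six. By Proposition \ref{favor} we obtain a strategy-proof scf onto the three points. It has a dictator, which is impossible for an anonymous scf with at least two voters.
\eproof

We now turn to the cube $X$, often writing $+$ and $-$ for $+1$ and $-1$. By $x^{e,\sigma}$ we denote $x$ with its $e$-th coordinate set equal to $\sigma$. A set is {\it $(e,\sigma)$-closed} if it contains $x^{e,\sigma}$ whenever it contains $x$.

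\begin{defin}
A weak order on $X$ is {\bf separable} if for every $e$ there is a sign $s_e\in\{+1,0,-1\}$ such that, for all $x$, the point $x^{e,+}$ is respectively better than, indifferent to, or worse than $x^{e,-}$.

A weak order on a subset of $X$ is {\bf additive} if it is represented by $x\mapsto u\cdot x$ for some $u\in\mathbb R^E$.

The {\bf lexicographic} order with top $z$ and a given ranking of the issues prefers $x$ to $y$ when $x$ agrees with $z$ on the most important issue on which $x$ and $y$ differ.

A domain on $X$ is {\bf rich} if all its declarations carry separable orders and every lexicographic order is carried by some declaration.
\end{defin}

Lexicographic orders are strict and additive, and additive orders on $X$ are separable. We write $s_e(t)$ for the signs of $t$, and set $T_e=\{t\in T:s_e(t)=0\}$. For a multiset $S$:
\begin{itemize}
\item $k_e(S)$ is the number of members with $s_e=+1$, and $\delta_e(S)=\sum_{t\in S}s_e(t)$ is the net support for $e$;
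\item $S^e$ is the multiset of the members that belong to $T_e$;
\item $N(S)$ is the set of issues that concern no member.
\end{itemize}
An issue is {\it shared} at $P$ if it concerns at least two members of $P$.

The following intermediate result is where anonymity does its work. It says that no declarations of some voters can tie two issues together, as long as two voters remain.

\begin{theo}\label{faces}
Let $T$ be rich, and let $\phi$ be an anonymous, strategy-proof scf whose range is a face of $X$.
\begin{enumerate}
\item If $|S|\le n-2$, then $R(S)$ is a face. Moreover, there are quotas $q_e(S)\in\{0,\dots,n-|S|+1\}$ such that, for every multiset $U$ of $n-|S|$ lexicographic declarations,
$$\phi(S+U)_e=+\iff k_e(U)\ge q_e(S).$$
\item If $|Q|=n-1$ and $t\in Q$, then $R(Q)$ is $(e,-)$-closed when $q_e(Q-t)\ge2$, and $(e,+)$-closed when $q_e(Q-t)\le1$.
\item If $|Q|=n-1$ and $e\notin N(Q)$, then either the $e$-th coordinate is constant on $R(Q)$, or $R(Q)$ is both $(e,+)$-closed and $(e,-)$-closed.
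\end{enumerate}
\end{theo}

The proof is in the Appendix.

\section{Margin functions and menus}\label{tre}

Throughout this section $T$ is rich.

\begin{defin}\label{margin}
A {\bf margin function} for $e$ is an integer-valued function $h_e$, defined on the multisets $S$ of at most $n-2$ elements of $T_e$, such that
\begin{itemize}
\item[(H1)] $h_e(S)\equiv n+1-|S|\pmod 2$ and $|h_e(S)|\le n+1-|S|$;
\item[(H2)] $|h_e(S+t)-h_e(S)|=1$ whenever both values are defined.
\end{itemize}
\end{defin}

In particular, $h_e(S)\in\{-3,-1,1,3\}$ when $|S|=n-2$. Fix a family $h=(h_e)_{e\in E}$ of margin functions.

\begin{defin}\label{menu}
A {\bf menu system} compatible with $h$ assigns to every multiset $Q$ of $n-1$ declarations a nonempty set\footnote{When $N(Q)$ is empty, this is a one-point set and imposes no requirement.} $M(Q)\subseteq\{-1,+1\}^{N(Q)}$. For all $e\in N(Q)$ and $t\in Q$, with $\sigma=-\sgn h_e(Q-t)$, we require that
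\begin{itemize}
\item[(M1)] $M(Q)$ is $(e,\sigma)$-closed;
\item[(M2)] if $|h_e(Q-t)|=3$, then $y_e=\sigma$ for all $y\in M(Q)$.
\end{itemize}
\end{defin}

Thus every menu is comprehensive with respect to an orthant. No condition links two different menus.

\begin{defin}\label{admissible}
Given $(h,M)$, an outcome $x$ is {\bf admissible} at the profile $P$ if
\begin{itemize}
\item[(A1)] $x_e=\sgn\big(\delta_e(P)-h_e(P^e)\big)$ for every issue $e$ shared at $P$;
\item[(A2)] for every $t\in P$, with $Q=P-t$ and $N=N(Q)$, we have $x_N\in M(Q)$ and $x\succsim_t(y,x_{E\setminus N})$ for all $y\in M(Q)$.
\end{itemize}
\end{defin}

The difference in (A1) is odd by (H1), so its sign is never zero. The next proposition shows that the successive choices in Theorem \ref{main} can always be made.

\begin{prop}\label{exist}
Every family $h$ has a compatible menu system. For every compatible pair $(h,M)$, every profile has an admissible outcome.
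\end{prop}
\dimo
Fix $Q$ and $e\in N(Q)$. For two members $t,t'$ of $Q$, the values $h_e(Q-t)$ and $h_e(Q-t')$ are both at distance one from $h_e(Q-t-t')$. So if one of the values $h_e(Q-t)$ is $3$, all are positive, and we put $M_e=\{-\}$. If one is $-3$, all are negative, and we put $M_e=\{+\}$. Otherwise put $M_e=\{-,+\}$. The product of the sets $M_e$ satisfies (M1) and (M2).

Now fix $(h,M)$ and $P$, and write $M_v=M(P-P_v)$. Let $E_0=N(P)$, and let $E_v$ be the set of issues that concern $v$ alone. Then $M_v$ consists of decisions on $E_0\cup E_v$.

Let $e\in E_0$. By (M1), each $M_v$ is closed in at least one direction of $e$. For $v\ne w$, the sets $M_v$ and $M_w$ are closed in a common direction, namely $-\sgn h_e(P-P_v-P_w)$. Hence it cannot happen that one of these sets fails to be $(e,+)$-closed and one fails to be $(e,-)$-closed. So there is a sign $\sigma_e$ such that all of them are $(e,\sigma_e)$-closed.

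Define $x$ on the shared issues by (A1), and put $x_e=\sigma_e$ on $E_0$. The preference of $v$ depends only on the shared issues and on $E_v$. Choose one of her best elements of $M_v$, given $x$ on the shared issues, and set its coordinates in $E_0$ equal to $\sigma_e$. The result is still in $M_v$ and is equally good. Use it to define $x$ on $E_v$. The sets $E_v$ are disjoint, so $x$ is well defined, and it is admissible.
\eproof

We can now state the precise form of Theorem \ref{main}.

\begin{theo}\label{precise}
Let $n\ge2$ and let $T$ be rich. A function $\phi$ on multisets of $n$ declarations is strategy-proof and has a face of $X$ as its range if and only if, for some compatible pair $(h,M)$, the outcome $\phi(P)$ is admissible at every $P$. The pair is unique, and $\phi$ is onto if and only if $|h_e(\emptyset)|\le n-1$ for all $e$.
\end{theo}

The proof is in the Appendix. Theorem \ref{main} combines this result with Proposition \ref{exist}. We close the section with two examples, both with two issues and all additive weak orders.

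\bigskip
{\bf Two concerned voters are needed.} Let $h_e(S)$ be $1$ when $n-|S|$ is even and $0$ otherwise. Shared issues are then decided by simple majority, with rejection in case of a tie. The compatible menus are the nonempty families of sets of projects that are closed under taking subsets. Take each menu to allow at most one project, as in Figure 2. If one voter supports both projects and everybody else is indifferent, she obtains only the one she values more. So the decision on an issue that concerns her alone is not determined by her sign on it and the declarations of the others.

\bigskip
{\bf Anonymity is needed.} Let $n\ge3$. If some issue concerns voter 1, follow her wishes and reject any issue about which she is indifferent. If no issue concerns her, let the others choose between $(+,+)$ and $(-,-)$ by majority, with ties going to $(-,-)$. This scf is onto and strategy-proof. Suppose that voter 1 is indifferent and that all the others have signs $(+,-)$. Both issues are shared, yet the outcome depends on which issue the concerned voters find more important.

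\section{Comparison with $\{a,b\}$-lists}\label{quattro}

Let there be one issue, with the three declarations $a=+$, $b=-$ and indifference. An $\{a,b\}$-list is a sequence $(q_1,q_2,\dots)$ of integers with $q_1\ge0$, all later terms positive, and sum $n+1$.\footnote{The definition in \cite{BRR} also bounds every term by $n$. This excludes just the two constant functions, which we allow here.} Its function assigns $a$ to the lowest $q_1$ rows of $G$, then $b$ to the leftmost $q_2$ columns of what remains, then $a$ to the lowest $q_3$ rows of what remains, and so on.

A margin function is now a sequence $h(0),\dots,h(n-2)$, indexed by the number of indifferent voters. The only nontrivial menu is the menu $M_0$ of a voter facing $n-1$ indifferent voters. The only profile that can have two admissible outcomes is the profile $P_0$ of unanimous indifference. Extend $h$ by
$$h(n-1)=\begin{cases}2,&M_0=\{-\},\\ 0,&M_0=\{-,+\},\\ -2,&M_0=\{+\},\end{cases}
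\qquad h(n)=-\phi(P_0),\qquad h(n+1)=0.$$

\begin{prop}\label{lists}
In this setting, $\phi\mapsto(h(n+1),h(n),\dots,h(0))$ is a bijection from the anonymous, strategy-proof scfs to the walks of $n+1$ steps $\pm1$ starting at $0$. The $\{a,b\}$-list of $\phi$ records the lengths of the successive descending and ascending runs of the walk, with $q_1=0$ if the first step ascends.
\end{prop}
\dimo
Conditions (M1) and (M2) say exactly that $|h(n-1)-h(n-2)|=1$. Admissibility at $P_0$ says that $h(n)=\pm1$ and $|h(n)-h(n-1)|=1$. Theorem \ref{precise} therefore gives the bijection, and on all of $G$ the outcome is $\sgn(k-m-h(n-k-m))$.

Fill $G$ by taking a row for each descent and a column for each ascent. Suppose the first $j+1$ steps consist of $\alpha$ descents and $\beta$ ascents, so that $h(n-j)=\beta-\alpha$. A point with $k+m=j$ satisfies exactly one of $m<\alpha$ and $k<\beta$. It is assigned $a$ in the first case and $b$ in the second. Thus it is assigned $a$ if and only if $k\ge\beta$, that is, if and only if $k-m>2\beta-j-1=h(n-j)$.
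\eproof

So \cite[Theorem 1.1]{BRR}, for $n\ge2$, is the one-issue case of Theorem \ref{precise}. With several issues, separate lists appear under Ju's condition of {\it null-independence}: $\phi(Q+t)_e=\phi(Q+t')_e$ for all $Q$, $e$ and $t,t'\in T_e$. His other assumption, that only the signs are used, then follows.

\begin{corol}\label{null}
Let $n\ge2$, and let $T$ consist of all additive, or of all separable, weak orders on $X$. The anonymous, strategy-proof, onto and null-independent scfs are exactly those that decide each issue by a nonconstant $\{a,b\}$-list. There are $(2^{n+1}-2)^{|E|}$ of them.
\end{corol}
\dimo
Scfs of this form clearly have the four properties. Conversely, fix $e$ and a declaration $t_e$ that is indifferent about $e$ only. By null-independence we may replace all members of $P^e$ by $t_e$ without changing $\phi(P)_e$.

If $e$ is shared, (A1) shows that the decision depends only on the numbers $k,m$ of supporters and opponents. If $e$ concerns just one member $t$, then $N(P-t)=\{e\}$, and (A2) shows that the decision depends only on $s_e(t)$. If $e$ concerns nobody, the profile is fixed. So $\phi(P)_e=f_e(k,m)$.

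Restrict the domain to $t_e$ and two lexicographic declarations that rank $e$ first and have opposite signs on it. This shows that $f_e$ is a strategy-proof scf for one issue. It is nonconstant, and Proposition \ref{lists} applies.
\eproof

Without null-independence the class is much larger. Let $F_\tau(\ell)$ be the number of integer functions on $\{0,\dots,\ell\}^\tau$ that vanish at the origin and change by $\pm1$ along each edge. Put
$$c_\tau=\lim_{\ell\to\infty}\ell^{-\tau}\log F_\tau(\ell).$$
The proof of the next theorem shows that the limit exists. Taking the value $0$ at even points and arbitrary values $\pm1$ at odd points gives $c_\tau\ge\frac12\log2$. Reduction modulo 3 identifies $c_\tau$ with the entropy of proper three-colorings of $\mathbb Z^\tau$. Thus $c_1=\log 2$, while $c_2$ is Lieb's square ice entropy $\frac32\log\frac43$ \cite{Lieb}.

\begin{theo}\label{count}
Fix $E$ and a finite rich domain $T$. Suppose that $\tau=\max_e|T_e|$ is at least $1$, and that this maximum is attained by $\rho$ issues. The number $\nu(n)$ of anonymous, strategy-proof, onto scfs satisfies
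$$\log\nu(n)=\big(\rho\,c_\tau+o(1)\big)\frac{n^\tau}{\tau!}\qquad(n\to\infty).$$
\end{theo}

The proof is in the Appendix. For two issues and all separable weak orders, $\tau=3$ and $\rho=2$, so $\log\nu(n)\sim c_3n^3/3$. A fixed number of lists, carrying $n+1$ bits each, therefore cannot represent these functions.

The theorem also counts the anonymous, strategy-proof scfs on the unrestricted domain of weak orders of $\mu\ge2$ alternatives. There the boxes of Theorem \ref{ranges} have at most two points, because $A$ is affinely independent. Hence the logarithm of the total number of these scfs is asymptotic to $c_\tau n^\tau/\tau!$, where $\tau$ is the number of weak orders of $\mu-1$ objects.

\section{Appendix: proofs}

\subsection{Proof of Theorem \ref{faces}}

For each $z\in X$ and $e\in E$, fix a lexicographic declaration $\lambda(z,e)$ with top $z$ in which $e$ is the least important issue. It favors both $\{z\}$ and the edge $\{z^{e,-},z^{e,+}\}$. By Proposition \ref{favor}(c), every point of $R(S)$ is attained when the remaining voters make lexicographic declarations.

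\bigskip
{\bf Step 1.} {\it If $|S|\le n-2$ and $R(S)$ is a face, then the quotas $q_e(S)$ exist.}

This is the anonymous case of the theorem of \cite{BSZ}; we give a proof that needs only lexicographic orders. Put $j=n-|S|$ and $\psi(U)=\phi(S+U)$, where $U$ always consists of $j$ lexicographic declarations.

Let $x=\psi(U)$ and $e\in E$. Let $U^*$ be obtained by replacing each $t\in U$ by $\lambda(x^{e,s_e(t)},e)$. We claim that
\begin{equation}\label{star}
\psi(U^*)=x.
\end{equation}
Make the replacements one at a time, and put $z=x^{e,s_e(t)}$. If $z=x$, the outcome stays at $x$ by Proposition \ref{favor}(a). If $z\ne x$, the outcome stays in $\{x,z\}$. It cannot become $z$, since $z\succ_t x$ and $t$ would gain by the replacement. This proves (\ref{star}).

Call $e$ {\it free} if the $e$-th coordinate is not constant on $R(S)$. If $e$ is free and all members of $U$ have sign $\sigma$ on $e$, then $x_e=\sigma$. Indeed, all members of $U^*$ then equal $\lambda(x^{e,\sigma},e)$, whose top lies in the face $R(S)$, and Proposition \ref{favor}(c) applies.

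If $e$ is not free, take $q_e(S)=0$ or $j+1$, according to the constant value. Let $e$ be free, and consider first those $U$ whose members all rank $e$ as the most important issue. Such a member $t$ favors $\{x:x_e=s_e(t)\}$. By Proposition \ref{favor}(a), replacing it by another one with the same sign does not change the decision on $e$, and replacing a negative sign by a positive one preserves acceptance. So there is $q_e(S)\in\{1,\dots,j\}$ for which the required equivalence holds on these $U$.

Finally, let $U$ be arbitrary and $x=\psi(U)$. Form $U'$ by replacing each $t\in U$ by a lexicographic declaration that has top $x^{e,s_e(t)}$ and ranks $e$ first. Put $y=\psi(U')$. On every $e'\ne e$, all members of $U'$ have sign $x_{e'}$, so $y_{e'}=x_{e'}$, whether or not $e'$ is free. Therefore $U$ and $U'$ give the same multiset $U^*$, and (\ref{star}) yields $x=y$. Since $k_e(U)=k_e(U')$, the equivalence holds for $U$.

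\bigskip
{\bf Step 2.} {\it Let $S$ be as in Step 1, let $t\in T$, and put $j=n-|S|-1$. Then $R(S+t)$ is $(e,-)$-closed if $q_e(S)\ge2$, and $(e,+)$-closed if $q_e(S)\le j$.}

Let $\sigma$ be the sign in question, let $x\in R(S+t)$, and let $U$ consist of $j$ copies of $\lambda(x^{e,\sigma},e)$. By Proposition \ref{favor}(b), the point $y=\phi(S+t+U)$ lies in $\{x^{e,-},x^{e,+}\}$.

Replace $t$ by a lexicographic declaration with top $y$. The outcome is still $y$, and the quota $q_e(S)$ now applies. Among the $j+1$ declarations outside $S$, at most one supports $e$ if $\sigma=-$, and at least $j$ do if $\sigma=+$. Hence $y_e=\sigma$, and $x^{e,\sigma}=y\in R(S+t)$.

\bigskip
{\bf Step 3.} {\it $R(S)$ is a face whenever $|S|\le n-2$.}

We use induction on $|S|$, the case $S=\emptyset$ being the hypothesis. For nonempty $S$, apply Step 2 to $S$ with one member removed. At least one of its two conditions holds for each $e$, so there is a sign $\sigma_e$ such that $R(S)$ is $(e,\sigma_e)$-closed. Identify $x\in X$ with the set $\{e:x_e\ne\sigma_e\}$. Then $R(S)$ is a nonempty family closed under taking subsets. Let $J$ be its union. If $J\in R(S)$, then $R(S)$ is the face formed by all subsets of $J$.

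Otherwise, choose a minimal $K\subseteq J$ outside $R(S)$. It has two distinct elements $e,e'$, since the empty set and the singletons in $J$ belong to $R(S)$. Put
$$o=K\setminus\{e,e'\},\qquad p=o\cup\{e\},\qquad p'=o\cup\{e'\}.$$
The square $F=\{o,p,p',K\}$ meets $R(S)$ exactly in $o,p,p'$. Every lexicographic order with top in $F$, and with $e,e'$ as its two least important issues, favors $F$. These orders induce the following rankings of the three points:
$$
\begin{array}{c|l}
\mbox{top}&\mbox{rankings}\\ \hline
o& o\succ p\succ p'\quad\mbox{and}\quad o\succ p'\succ p\\
p& p\succ o\succ p'\\
p'& p'\succ o\succ p\\
K& p\succ p'\succ o\quad\mbox{and}\quad p'\succ p\succ o.
\end{array}
$$
All six rankings occur, contrary to Proposition \ref{triangle}.

Steps 1 and 3 prove part 1 of the theorem. Step 2 with $j=1$ proves part 2.

\bigskip
{\bf Step 4.} {\it Proof of part 3.}

Choose $t\in Q$ with $s_e(t)\ne0$, and put $S=Q-t$. If $q_e(S)$ is $0$ or $3$, the $e$-th coordinate is constant on $R(S)$, and hence on $R(Q)$. Interchanging the two signs of $e$ interchanges the quotas $1$ and $2$. So we may assume $q_e(S)=2$. By part 2, $R(Q)$ is $(e,-)$-closed.

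Let $\lambda$ be lexicographic with $s_e(\lambda)=+$, and put $y=\phi(S+t+\lambda)$. We claim that $y_e=s_e(t)$. If $t$ is replaced by a lexicographic declaration with top $y$, the outcome remains $y$. Replace it instead by one with top $z=y^{e,s_e(t)}$. By part 1, the outcome still agrees with $y$ outside $e$. On $e$ it equals $z_e$, because the quota is $2$ and $\lambda$ supports $e$. So $t$ can obtain $z$, and strategy-proofness forces $y=z$. This proves the claim.

Now take $x\in R(Q)$ and $\lambda=\lambda(x^{e,+},e)$. Then $y\in\{x^{e,-},x^{e,+}\}$, so $y=x^{e,s_e(t)}$. If $s_e(t)=+$, this shows that $R(Q)$ is also $(e,+)$-closed. If $s_e(t)=-$, then $\lambda$ does not obtain its top, so $x^{e,+}\notin R(Q)$. In this case $x_e=-$ throughout $R(Q)$.
\eproof

\subsection{Proof of Theorem \ref{precise}}

{\bf Necessity.} Let $\phi$ be strategy-proof with a face as its range. For a multiset $S$ of at most $n-2$ elements of $T_e$, and for $|Q|=n-1$, define
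$$h_e(S)=2q_e(S)-(n-|S|)-1,\qquad M(Q)=\{x_{N(Q)}:x\in R(Q)\}.$$
Condition (H1) is immediate.

For (H2), let $t\in T_e$ and $j=n-|S|-1\ge2$. Write $q=q_e(S)$ and $q'=q_e(S+t)$. Take $j$ lexicographic declarations $U$ with $k_e(U)=k$. Replacing $t$ by a lexicographic declaration with top $\phi(S+t+U)$ preserves the outcome. Hence, for $0\le k\le j$,
$$k\ge q'\ \Rightarrow\ k+1\ge q,\qquad\qquad k<q'\ \Rightarrow\ k<q.$$
Taking $k=q'$ gives $q\le q'+1$, an inequality that is automatic if $q'=j+1$. Taking $k=q'-1$ gives $q\ge q'$, which is automatic if $q'=0$. Therefore $h_e(S+t)-h_e(S)=1-2(q-q')=\pm1$.

When $|S|=n-2$, the quotas $0,1,2,3$ correspond to the margins $-3,-1,1,3$. So (M1) follows from part 2 of Theorem \ref{faces}. Condition (M2) holds because the quotas $0$ and $3$ make the $e$-th coordinate constant, equal to $+$ and $-$ respectively, on $R(Q-t)\supseteq R(Q)$.

To prove (A1), let $e$ be shared at $P$ and let it concern $t\in P$. Then $e\notin N(P-t)$. Consider any declaration with the sign $s_e(t)$ that faces $P-t$. By part 3 of Theorem \ref{faces} and strategy-proofness, the decision on $e$ is the constant value in the first case of that statement, and is $s_e(t)$ in the second. Thus replacing $t$ by a lexicographic declaration with the same sign leaves the decision on $e$ unchanged. Do this successively for all $j=n-|P^e|$ concerned members. By part 1, $e$ is accepted if and only if $k_e(P)\ge q_e(P^e)$. Since $\delta_e(P)=2k_e(P)-j$, this is equivalent to $\delta_e(P)>h_e(P^e)$.

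To prove (A2), let $x=\phi(Q+t)$ and $N=N(Q)$. Clearly $x_N\in M(Q)$. Given $y\in M(Q)$, choose $z\in R(Q)$ with $z_N=y$. By part 3 of Theorem \ref{faces}, each coordinate outside $N$ in which $z$ differs from $x$ can be changed without leaving $R(Q)$. So $(y,x_{E\setminus N})\in R(Q)$, and strategy-proofness gives (A2).

\bigskip
{\bf Sufficiency.} Suppose that $\phi$ always selects an admissible outcome for $(h,M)$. Fix $Q$ with $|Q|=n-1$, and put $N=N(Q)$. For $e\notin N$, write $\delta=\delta_e(Q)$ and $\eta=h_e(Q^e)$, and set
$$B_e=\{\sgn(\delta-1-\eta),\ \sgn(\delta+1-\eta)\},\qquad B=M(Q)\times\prod_{e\notin N}B_e.$$
The set $B$ depends only on $Q$. It suffices to show that, for every $t$, the point $x=\phi(Q+t)$ is a best element of $B$ for $t$.

We first check that $x_e\in B_e$ for $e\notin N$. There are three cases.
\begin{itemize}
\item The issue concerns $t$. It is then shared, and $x_e=\sgn(\delta+s_e(t)-\eta)$. This is the element of $B_e$ that $t$ prefers.
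\item The issue does not concern $t$, but concerns at least two members of $Q$. Then $x_e=\sgn(\delta-h_e(Q^e+t))$, which lies in $B_e$ by (H2).
\item The issue does not concern $t$, and concerns exactly one member $w$ of $Q$. Then $\delta=s_e(w)$ and $\eta\in\{\pm1,\pm3\}$. If $\eta=\delta$, the set $B_e$ contains both signs. Otherwise $B_e=\{-\sgn\eta\}$. Apply (A2) to $w$, whose menu is $M(Q^e+t)$. If $|\eta|=3$, then (M2) gives $x_e=-\sgn\eta$. If $\eta=-\delta$, the menu is $(e,\delta)$-closed by (M1), and optimality for $w$ gives $x_e=\delta=-\sgn\eta$.
\end{itemize}
Together with (A2) for $t$, this shows that $x\in B$.

Let $z\in B$. Replace its coordinates outside $N$ by those of $x$, one at a time. No replacement harms $t$, by the first case above and separability. Hence
$$x\succsim_t(z_N,x_{E\setminus N})\succsim_t z,$$
where the first comparison is (A2). So $\phi$ is strategy-proof.

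Every point of the range is attained at a lexicographic profile. At such a profile all issues are shared and $\phi(P)_e=\sgn(\delta_e(P)-h_e(\emptyset))$. The numbers $\delta_e(P)$ take the values $-n,-n+2,\dots,n$ independently of each other. So the range is a face, and it is all of $X$ exactly when $|h_e(\emptyset)|\le n-1$ for every $e$.

\bigskip
{\bf Uniqueness.} Complete a multiset $S$ in the domain of $h_e$ with $j=n-|S|$ lexicographic declarations. As the net support runs through $-j,-j+2,\dots,j$, the decisions prescribed by (A1) determine $h_e(S)$, in view of (H1).

By (A2), $M(Q)$ contains the projection of $R(Q)$ on $N(Q)$. Conversely, let $y\in M(Q)$, and let $t$ be lexicographic with a top extending $y$. Then (A2) forces $\phi(Q+t)_{N(Q)}=y$. So $M(Q)$ equals that projection.
\eproof

\subsection{Proof of Theorem \ref{ranges}}

We use a classical fact \cite[Section 3.5]{Sch}: a convex polytope all of whose two-dimensional faces are centrally symmetric is a zonotope, that is, a Minkowski sum of segments.

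\bigskip
{\bf Part 1.} Let $R$ be the range and $C$ its convex hull. The vertices of $C$ are exactly the points of $R$. Let $F$ be a two-dimensional face of $C$. Its plane projects injectively on some pair of coordinates. So $F$ has at most four vertices, and if it has four it is an affine image of a square.

Suppose $F$ is a triangle. Choose $w\in\mathbb R^E$ such that $w\cdot x$ is maximized on $C$ exactly on $F$. Any strict order of the three vertices is induced by some $u\in\mathbb R^E$. For small $\varepsilon>0$, the additive order given by $w+\varepsilon u$ induces it too, and favors the set of the three vertices. This contradicts Proposition \ref{triangle} with $S=\emptyset$.

All two-dimensional faces are therefore parallelograms, and
$$C=c+\sum_{i=1}^r[-g_i,g_i]$$
for nonzero, pairwise nonparallel vectors $g_i$. Each segment $[-g_i,g_i]$ is a translate of an edge of $C$. So $2g_i$ is a difference of two points of $X$, and $g_i\in\{-1,0,1\}^E$. The width of $C$ in the $e$-th coordinate is $2\sum_i|g_{i,e}|$, and is at most $2$. Hence the supports of the $g_i$ are disjoint, and $R$ is a box with these supports as blocks.

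Identify any box in $A$ with $\{-1,+1\}^r$. Additive orders restrict to additive orders on this cube. Every lexicographic order on it arises in this way, by putting weight on one issue from each block. So the domain is rich on the box, and Theorem \ref{precise} describes the scfs onto it.

\bigskip
{\bf Part 2.} The domain contains all additive orders, so the same argument shows that the range $R$ is a box. Suppose that $r\ge2$ and that the block $B_1$ contains two issues $e,e'$. Choose $f\in B_2$.

Restricted to additive declarations, $\phi$ is still onto $R$, by Proposition \ref{favor}(c). Call a declaration {\it simple} if it is additive and induces a lexicographic order on the box. By Theorem \ref{faces}, on simple declarations each block is decided by a quota between $1$ and $n$. We can therefore fix a multiset $S$ of $n-2$ simple declarations such that, for the two remaining voters, the quotas of $B_1$ and $B_2$ lie in $\{1,2\}$.

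Rename the signs of the issues so that on $R$ the first two blocks are described by $\xi=x_e=x_{e'}$ and $\zeta=x_f$, and so that the sign $+$ requires the support of both remaining voters on each of these blocks. Let $t$ be the order represented by
$$3x_f-x_f(x_e+x_{e'})+2x_e-2x_{e'}.$$
It is separable, since the coefficients of $x_e$, $x_{e'}$ and $x_f$ are respectively $2-x_f>0$, $-2-x_f<0$ and $3-x_e-x_{e'}>0$. On $R$ the utility equals $3\zeta-2\xi\zeta$, so $t$ ranks the pairs $(\xi,\zeta)$ as
$$(-,+)\succ(+,+)\succ(+,-)\succ(-,-).$$

Let $w$ be simple, with $B_1$ as its most important block and top $(\xi,\zeta)=(+,+)$. Let $w'$ be simple with top $(+,-)$. Every point of $R(S+w)$ or $R(S+w')$ is attained by a simple declaration having that point as its top on $R$. The quotas thus show that all four pairs occur in $R(S+w)$, while exactly those with $\zeta=-$ occur in $R(S+w')$. Hence $\phi(S+w+t)$ has $(\xi,\zeta)=(-,+)$, and $\phi(S+w'+t)$ has $(\xi,\zeta)=(+,-)$. So $w$ gains by declaring $w'$, a contradiction.

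It follows that $R$ is a face or has two points. On any face with at least two points, and on any two-point set, the declarations induce separable orders that include the lexicographic ones. Theorem \ref{precise} again describes the scfs onto that set.
\eproof

\subsection{Proof of Theorem \ref{count}}

For an issue with $|T_e|=\tau$, the domain of a margin function is
$$\Delta=\{p\in\mathbb N_0^\tau:|p|\le n-2\},\qquad |p|=p_1+\dots+p_\tau,$$
which has $(1+o(1))n^\tau/\tau!$ points. Let $H(n)$ be the number of margin functions, and $H'(n)$ the number of those with $|h(\emptyset)|\le n-1$. Fix $\ell\ge1$.

A margin function is determined by $h(\emptyset)$, which has $n+2$ possible values, and by its reduction modulo 3. All but $O(n^{\tau-1})$ points of $\Delta$ can be partitioned into translates of $\{0,\dots,\ell\}^\tau$. On each translate the reduction has at most $3F_\tau(\ell)$ possibilities. Therefore
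\begin{equation}\label{upper}
\limsup_n\frac{\tau!}{n^\tau}\log H(n)\le\frac{\log(3F_\tau(\ell))}{(\ell+1)^\tau}.
\end{equation}

For the lower bound we use a standard reflection argument. The functions counted by $F_\tau(\ell)$ are bounded by $\tau\ell$ in absolute value, and the boundary of their cube has at most $b=2\tau(\ell+1)^{\tau-1}$ points. So there is a family $\mathcal G$ of at least $F_\tau(\ell)/(2\tau\ell+1)^b$ of them that agree on the boundary.

Let $\pi:\mathbb N_0^\tau\to\{0,\dots,\ell\}^\tau$ replace each coordinate by its distance from $2\ell\mathbb Z$. On each cube $\ell p+\{0,\dots,\ell\}^\tau$, with $p\in\mathbb N_0^\tau$, choose independently a function $g\circ\pi$ with $g\in\mathcal G$. These choices agree on overlaps, and every edge lies in one of the cubes. They thus define a function on $\mathbb N_0^\tau$ that changes by $\pm1$ along edges and is bounded by $\tau\ell$.

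Add $0$ or $1$ to this function, to give it the parity of $n+1-|p|$. On $\Delta$, take the median of the result and of the two functions $\pm(n+1-|p|)$. Along an edge the median changes by at most one and changes parity, so it is a margin function. It is counted by $H'(n)$, since $|h(\emptyset)|\le1$. Taking the median changes nothing where $|p|\le n-\tau\ell$. Hence the choices on $(1+o(1))n^\tau/(\tau!\,\ell^\tau)$ of the cubes can be recovered from it, and
\begin{equation}\label{lower}
\liminf_n\frac{\tau!}{n^\tau}\log H'(n)\ge\frac{\log F_\tau(\ell)-b\log(2\tau\ell+1)}{\ell^\tau}.
\end{equation}
Now let $\ell\to\infty$. Since $H'\le H$ and $b\log(2\tau\ell+1)=o(\ell^\tau)$, inequalities (\ref{upper}) and (\ref{lower}) show that the limit $c_\tau$ exists. They also show that both $\log H(n)$ and $\log H'(n)$ equal $(c_\tau+o(1))n^\tau/\tau!$.

An issue with $|T_e|<\tau$ has at most $(n+2)\,3^{O(n^{\tau-1})}$ margin functions. At least one of them satisfies $|h_e(\emptyset)|\le n-1$, namely the one with values in $\{0,1\}$. So the logarithm of the number of families $h$ allowed in Theorem \ref{main} is $(\rho c_\tau+o(1))n^\tau/\tau!$.

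By Proposition \ref{exist} and Theorem \ref{precise}, each of these families belongs to at least one onto scf, and each such scf has exactly one family. Given $h$, condition (A1) determines the scf except at the multisets where some issue $e$ is not shared. Such a multiset has $n-1$ members in $T_e$, so there are only $O(n^{\tau-1})$ of them. Thus each family belongs to at most $\exp(O(n^{\tau-1}))$ scfs, and the theorem follows.
\eproof

\end{document}
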